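# An Ideal ROC Curve to Second Order: All Cost Asymmetries for the Price of One Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The best linear classifier changes direction when the costs of false positives and false negatives change, so a good ROC curve seems to require one training run per cost. We show that one run suffices if the score may be nonlinear and randomized. A single pass over $n$ examples, with $O(\log n)$ vector operations per example, yields a score that dominates *every* linear score $w^\top x$ on both classes, in the sense of second-order stochastic dominance. The domination holds after a monotone change of scale and a correction of mean square $O(\|w\|^2\log^3 n/n)$. We assume only that the features are bounded, and the bound does not depend on the dimension. Thresholding this score therefore matches the optimal value of the support vector machine (SVM) for all costs and all amounts of regularization. The same score matches linear classifiers on every convex Lipschitz loss, and on convex objectives for the area and the corners of the ROC curve. Two lower bounds delimit the result. Dominance of any order below two, where order one is the ideal ROC curve itself, cannot be attained in polynomial time under a standard lattice assumption. Moreover, up to logarithms, a path of *linear* classifiers of accuracy $\epsilon$ can require $\epsilon^{-5/2}$ vector operations, whereas our score requires $\epsilon^{-2}$.

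## 1 Introduction

A classifier is often trained before the costs of its errors are known. A diagnostic test, for instance, may later be used for screening, where a missed case is expensive, or for confirmation, where a false alarm is. The object to be learned is then a whole Receiver Operating Characteristic (ROC) curve. For linear classifiers the natural target is the *ideal* curve, the upper envelope of the ROC curves of all linear scores.

Bach et al. (2004) observed that training one slope and moving its intercept can fall well short of this target. They proposed to vary the cost asymmetry during training, using an extension of the SVM path algorithm of Hastie et al. (2004), and aimed to obtain the whole curve for the work of one classifier. They also showed that a convex loss trained at one asymmetry may produce a classifier suited to a different one, or to none. Obstacles to both goals have since been found. Exact SVM paths can have exponentially many pieces (Gärtner et al., 2012). General methods for approximate paths solve about $\epsilon^{-1/2}$ problems to reach accuracy $\epsilon$ (Giesen et al., 2012, Ndiaye et al., 2019). Reaching even one point of the ideal curve is as hard as worst-case lattice problems (Tiegel, 2023).

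In this paper, we ask how much of the ideal curve can be had for the price of one classifier. ROC dominance is first-order stochastic dominance after a monotone change of scale, and it belongs to a continuum of dominance relations (Section 2.2). We prove that order two can be attained against all linear scores at once, in one pass (Section 4). We also prove that no smaller order can be attained in polynomial time, under a lattice assumption (Section 5.1).

The algorithm, given in Section 3, maintains a piecewise linear path of classifiers indexed by the asymmetry. The score of an example is an asymmetry at which the path changes its decision. Bisection finds this point, and each example modifies only logarithmically many coefficients of the path. The classifiers on the path need not be good individually. Section 5.2 shows that requiring them to be good costs a polynomial factor.

The closest earlier work concerns *omnipredictors*, which are probability estimates that compete with a class of hypotheses on many losses at once. Gopalan et al. (2022) constructed them for convex losses from multicalibration (Hébert-Johnson et al., 2018), and Hu et al. (2023) added constraints. For convex Lipschitz losses and linear hypotheses in dimension $d$, Luo et al. (2025) obtain error $\tilde O((d/n)^{1/3})$ in polynomial time, against a stronger "swap" benchmark. Okoroafor et al. (2025) obtain the rate $n^{-1/2}$ given an online learner for rectified hypotheses; see also the general reduction of Farina and Perdomo (2026) and, for proper losses, Liu et al. (2026). Hu et al. (2026) reach that rate in time $O(d+1/\epsilon)$ per example for generalized linear losses, a family that excludes the cost-weighted hinge and logistic losses. One consequence of our analysis (Proposition 3) is the rate $\tilde O(n^{-1/2})$ for all convex Lipschitz losses, free of the dimension and in nearly linear time. Our main theorem goes further: it involves no loss function, and it covers objectives that are not averages over examples.

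## 2 Problem overview

The data $x$ lie in the unit ball of $\mathbb R^d$, or of a separable Hilbert space, and the labels are $y\in\{-1,1\}$. We write $p_\pm$ for the class probabilities, $P_\pm$ and $E_\pm$ for probabilities and expectations given the class, and $(a)_+=\max\{a,0\}$.

### 2.1 Costs and convex losses

A false negative costs $C_+>0$ and a false positive costs $C_->0$. The *asymmetry* is $\gamma=C_+/(C_++C_-)$. The 0-1 cost of a classifier $f$ with values $\pm1$, and the hinge cost of a slope $w$ and an intercept $b$, are
$$R(f)=E\{C_y1_{f\ne y}\},\qquad H(w,b)=E\{C_y(1-y(w^\top x+b))_+\}.$$
The SVM minimizes $H(w,b)+\frac\lambda2\|w\|^2$. The hinge cost of $f$ itself is $2R(f)$, so this is the quantity that we compare with $H$.

More generally, a *convex loss* is a pair of convex functions, with $\phi_+$ nonincreasing and $\phi_-$ nondecreasing. The costs are absorbed in the pair. The weighted hinge, logistic and erf losses are examples.

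### 2.2 ROC analysis and stochastic dominance

A *score* is a real variable computed from $x$, possibly with independent randomness. Its ROC curve consists of the pairs $(u,v)$ of false and true positive rates obtained by thresholding it.

Let $0\le\nu\le1$. We say that a variable $Z'$ *dominates $Z$ to order* $1+\nu$ if, for all $t\in\mathbb R$,
$$E_-(Z'-t)_+^\nu\le E_-(Z-t)_+^\nu\qquad\text{and}\qquad E_+(t-Z')_+^\nu\le E_+(t-Z)_+^\nu ,\tag{1}$$
where $(a)_+^0=1_{a>0}$. Thus $Z'$ is smaller on negatives and larger on positives. These are the relations of Fishburn (1976), applied to each class, and they weaken as $\nu$ grows.

If $k(S)$ dominates $Z$ to first order for some nondecreasing $k$, then the ROC curve of $S$ lies above that of $Z$. The converse holds when the distribution functions are continuous and strictly increasing, by letting $k$ match the quantiles of the negative class. Attaining the ideal curve thus amounts to dominating every linear score to first order.

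For bounded variables, dominance to second order gives $E\phi_y(Z')\le E\phi_y(Z)$ for every convex loss. Indeed, on a bounded interval each $\phi_\pm$ is a constant plus a mixture of hinges.

Sampling error calls for an approximate version, which we measure as in barycentric optimal transport (Gozlan et al., 2017).

**Definition** *A score $S$ dominates $Z$ to a given order **with error** $\Delta$ if there are a nondecreasing function $k$ and a variable $Z'$, dominating $Z$ to that order, such that $E(k(S)-Z')^2\le\Delta^2$.*

The variable $Z'$ may depend on the label. The function $k$ is not needed for classification, since every threshold of $k(S)$ is a threshold of $S$.

### 2.3 Learning from data

We observe $n\ge3$ examples $(x_t,y_t)$ and count *vector operations*, that is, inner products and linear combinations of two vectors. Stochastic gradient descent trains one SVM with $O(1)$ such operations per example. It reaches error $O(\|w\|/\sqrt n)$, or $\tilde O(1/(\lambda n))$ on the regularized objective (Shalev-Shwartz et al., 2011). This is what we mean by the price of one classifier.

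## 3 Building ROC curves in one pass

### 3.1 Building a path of classifiers

We index asymmetries by $s=\log(C_-/C_+)$, and let $\sigma(s)=1/(1+e^{-s})$ and $\tilde x=(x,1)/\sqrt2$.

**A multiscale basis** Let $L=\lceil\log n\rceil$ and $J=\lceil\log_2n\rceil\ge L$, and let $\mathcal G$ be the grid of multiples of $2^{-J}$ in $[-L,L]$. A grid point has level $0$ if it is an integer, and level $j\geq 1$ if it is an odd multiple of $2^{-j}$. A point $c$ of level $j$ carries the hat function $\Lambda_c(s)=(1-2^j|s-c|)_+$. At most $J+2$ hats are nonzero at any $s$. They form the Faber–Schauder basis: every function $h$ on $\mathcal G$ equals $\sum_c\hat h_c\Lambda_c$, where
$$\hat h_c=h(c)\ \text{ at level }0,\qquad \hat h_c=h(c)-\tfrac12\big(h(c-2^{-j})+h(c+2^{-j})\big)\ \text{ at level }j\ge1.\tag{2}$$

**The path** Each $c\in\mathcal G$ holds a vector $A_c$ and a number $Q_c$, both initially zero. Define
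$$\Phi(A,Q)=\sum_{\eta\in\{2^{-1},\dots,2^{-J}\}}\cosh(\eta\|A\|)\,e^{-2\eta^2Q},\qquad \theta(s)=\sum_{c}\Lambda_c(s)\,\nabla_A\Phi(A_c,Q_c).$$
Each gradient is a scalar multiple of $A_c$. The vector $\theta(s)$ contains the slope and intercept used at asymmetry $s$.

**Processing an example** Given $x$, let $f_x(s)=\theta(s)^\top\tilde x$. We compute a position $s$ and a forecast $q$ as follows.

- If $f_x(-L)\le0$, set $s=-L$ and $q=0$.
- Otherwise, if $f_x(L)\ge0$, set $s=L$ and $q=1$.
- Otherwise, find a zero $s$ of $f_x$ by bisection, and set $q=\sigma(s)$.

We then read the label, set $\rho=1_{y=1}-q$, and update
$$A_c\leftarrow A_c+\Lambda_c(s)\rho\,\tilde x,\qquad Q_c\leftarrow Q_c+\Lambda_c(s)^2\rho^2 .$$

**Computational complexity** Bisection needs only a change of sign, so $f_x$ need not be monotone. We bisect first among the integers and then among dyadic points. By Eq. (2), each new value of $f_x$ takes one inner product. In the last cell $f_x$ is affine, and its zero is explicit. An example therefore costs $O(\log n)$ vector operations and $O(\log^2n)$ scalar operations. The algorithm uses no loss, cost or regularization parameter, and it can be run with a kernel.

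The components have precedents. Reading a probability from the asymmetry at which a decision changes goes back to Langford and Zadrozny (2005) and Wang et al. (2008). Choosing a zero so that neither label can increase a potential is the defensive forecasting of Vovk et al. (2005). The hyperbolic cosine is from Pinelis (1994), and the mixture over $\eta$ follows Koolen and van Erven (2015).

### 3.2 Constructing the ROC curve

We keep the successive states of the algorithm, which takes $O(n\log n)$ vectors. To score a point $x$, we draw $\tau$ uniformly from $\{1,\dots,n\}$ and compute the position $s$ of $x$ in the state that preceded example $\tau$. We then round $s$ at random to a neighboring grid point $S$ with mean $s$. Scoring takes $O(\log n)$ inner products, and the ROC curve is obtained by varying a threshold on $S$.

Our results hold in two settings.

- *Test setting*: the examples are independent copies of $(x,y)$, and $E$ is taken over a fresh pair $(x,y)$, the index $\tau$ and the rounding. We fix a failure probability $\delta\in(0,1)$.
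- *Sequential setting*: the examples are arbitrary, $(x,y)=(x_\tau,y_\tau)$, and $E$ is taken over $\tau$ and the rounding. Each example is thus scored before its label is read. We put $\delta=1$.

Let
$$\ell=\log\frac{4J|\mathcal G|}{\delta},\qquad\kappa=10\sqrt{\ell/n},\qquad\varepsilon_n=100J\kappa=O\Big(\log n\,\sqrt{\log(n/\delta)/n}\Big).$$
We have not tried to optimize the constants. The algorithm has the following property (see Appendix A for a proof).

**Proposition 1 (balance)** *Let $r=1_{y=1}-\sigma(S)$. With probability at least $1-\delta$ in the test setting, and always in the sequential setting,*
$$\big\|E\{\Lambda_c(S)\,r\,\tilde x\}\big\|\le\kappa\,\big(E\{\Lambda_c(S)^2r^2\}\big)^{1/2}+\kappa^2\qquad\text{for all }c\in\mathcal G.\tag{3}$$

This is a multiscale, variance-sensitive form of multicalibration. Among examples with a score near $c$, the two classes occur in about the announced proportions and have about the same mean.

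## 4 One score vs. all linear classifiers

Throughout this section we assume Eq. (3). All statements are deterministic consequences of it, so they hold simultaneously for all slopes, costs and losses. The proofs are in Appendix B.

### 4.1 Dominance to second order

**Theorem 1 (second-order ideal curve)** *For every $w$, the score $S$ dominates $w^\top x$ to second order with error $\varepsilon_n\|w\|$.*

The rescaling $k$ depends on $w$, but not on any objective. Suppose that an objective $\mathcal J$ does not increase under second-order dominance and is $M$-Lipschitz for the $L^2$ norm. Then
$$\mathcal J(k(S))\le\mathcal J(w^\top x)+M\varepsilon_n\|w\|.$$
For example, let $x_+$ and $x_-$ be independent draws from the two classes. The pairwise hinge loss respects dominance, as one sees by treating one class at a time. It also bounds the probability of a misordered pair. The area under our ROC curve therefore satisfies, for every $w$,
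$$1-\mathrm{AUC}(S)\le E\big(1-w^\top(x_+-x_-)\big)_++\varepsilon_n\|w\|\big(p_+^{-1/2}+p_-^{-1/2}\big).$$

In the sequential setting, the squared error summed over all $n$ examples is $O(\|w\|^2\log^3n)$, however noisy the labels are. If $y_tw^\top x_t\ge1$ for all $t$, dominance forces $yZ'\ge1$, so some threshold makes $O(\|w\|^2\log^3n)$ mistakes in expectation. Up to logarithms, Theorem 1 thus extends the perceptron theorem (Novikoff, 1962) to nonseparable data without choosing a loss.

The error $\|w\|/\sqrt n$ is optimal up to logarithms. Take the uniform distribution on $4n$ orthonormal vectors, with labels fixed at random. A unit vector $w$ separates them with margin $(4n)^{-1/2}$, which forces $yZ'\ge(4n)^{-1/2}$. Three quarters of the labels are never seen. By the maximal inequality for random walks, the best threshold of any learned score has expected error rate at least $3/8-O(n^{-1/2})$. Hence $E(k(S)-Z')^2$ is at least of order $1/n$ on average.

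### 4.2 Points of the ROC curve

For $\alpha,\beta\in(0,1]$, let $T_-^\alpha(Z)$ be the mean of $Z$ over the fraction $\alpha$ of negatives on which it is largest. Let $T_+^\beta(Z)$ be its mean over the fraction $\beta$ of positives on which it is smallest. These are conditional values at risk (Rockafellar and Uryasev, 2000), which Norton and Uryasev (2019) used in ROC analysis.

**Proposition 2 (tail means)** *If some $w$ satisfies*
$$T_+^\beta(w^\top x)-T_-^\alpha(w^\top x)>\varepsilon_n\|w\|\big((\alpha p_-)^{-1/2}+(\beta p_+)^{-1/2}\big),$$
*then the ROC curve of $S$ has a point $(u,v)$ with $u/\alpha+(1-v)/\beta<1$.*

The conclusion has no additive error, so it remains informative in the corners of the ROC plane. The required gap is governed by the expected numbers of examples in the two tails, $n\alpha p_-$ and $n\beta p_+$.

As an illustration, suppose that both classes have log-concave densities, and that a linear classifier has ROC point $(u_0,v_0)$ in the open unit square. Fix $c>e$, and take $\alpha=cu_0$ and $\beta=c(1-v_0)$. A log-concave variable exceeds its mean with probability at least $1/e$ (Lovász and Vempala, 2007). Applied to each tail, this places the classifier's threshold strictly between $T_-^\alpha$ and $T_+^\beta$. For large $n$, our curve therefore has a point with
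$$\frac u{u_0}+\frac{1-v}{1-v_0}<c ,$$
while the linear classifier itself gives the value $2$. (If $\alpha$ or $\beta$ exceeds one, a constant classifier satisfies the inequality.)

### 4.3 Training and testing asymmetries agree

For a given loss, the rescaling can be computed without data.

**Proposition 3 (convex losses)** *Let $\phi_\pm$ be a convex loss with Lipschitz constants $C_\pm$ on $[-B,B]$. Let $k(s)$ be a nondecreasing choice of minimizers of $\phi_-+e^s\phi_+$ on $[-B,B]$, for instance the smallest one. Whenever $\|w\|+|b|\le B$,*
$$E\phi_y(k(S))\le E\phi_y(w^\top x+b)+B\varepsilon_n\Big(\sqrt{p_+C_+^2+p_-C_-^2}+\varepsilon_n\max\{C_+,C_-\}\Big).$$

With weights $C_\pm=1/p_\pm$, the error is governed by the expected size of the smaller class.

Non-monotone convex pairs, such as the square loss, are also covered. After a change of sign, $\phi_-$ and $\phi_+$ have minimizers $z_-\le z_+$ in $[-B,B]$. We flatten $\phi_-$ to the left of $z_-$ and $\phi_+$ to the right of $z_+$, and take $k$ with values in $[z_-,z_+]$. This lowers the loss of the linear classifier and leaves ours unchanged.

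For the 0-1 cost we obtain a relative bound.

**Proposition 4 (0-1 cost)** *Let $f=1$ if $S\ge\log(C_-/C_+)$ and $f=-1$ otherwise, and let $G=\max\{C_+,C_-\}$. For all $(w,b)$, and for every other threshold classifier $f'$ based on $S$,*
$$\sqrt{2R(f)}\le\sqrt{H(w,b)}+2\varepsilon_n(1+\|w\|)\sqrt G,\qquad\sqrt{2R(f)}\le\sqrt{2R(f')}+2\varepsilon_n\sqrt G.$$

Suppose that $C_++C_-=1$ and $\varepsilon_n\le1$. The SVM solution satisfies $H+\frac\lambda2\|w\|^2\le1$, so the first inequality gives
$$2R(f)\le\min_{w,b}\Big\{H(w,b)+\frac\lambda2\|w\|^2\Big\}+O\Big(\varepsilon_n+\frac{\varepsilon_n^2}\lambda\Big)$$
for every asymmetry and every $\lambda>0$. One pass thus covers the whole plane of parameters explored by Bach et al. (2004).

The second inequality says that the threshold labeled with given costs is nearly the best threshold for those costs. Up to sampling error, our curve has no ROC-inconsistent points and no mismatch between training and testing asymmetries.

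These results compare $S$ with the convex costs and tail means of linear classifiers. A particular linear classifier may still have a smaller 0-1 cost. The next section shows that such a gap cannot be avoided in general.

## 5 Limits of efficient ROC curves

### 5.1 Orders below two

**Theorem 2 (order two is the limit)** *Fix $\nu<1$. Suppose that an algorithm, given samples from any distribution on the unit ball of $\mathbb R^d$, outputs with probability at least $2/3$ a score that dominates every $w^\top x$ to order $1+\nu$ with error $\epsilon\|w\|$. Suppose that training and scoring take time polynomial in $d$ and $1/\epsilon$. Then the continuous learning with errors problem can be solved in polynomial time.*

The problem is stated, and the theorem proved, in Appendix C.1. By Bruna et al. (2021), the conclusion would give a polynomial-time quantum algorithm that approximates worst-case lattice problems within polynomial factors. Under the assumption that there is none, the complexity jumps at order two from superpolynomial to nearly linear.

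### 5.2 Paths of linear classifiers

Our second lower bound needs no complexity assumption (see Appendix C.2 for a proof).

**Theorem 3 (linear paths cost more)** *There is $c>0$ such that, for every large integer $K$, there are a distribution with $O(K^4)$ atoms in the unit ball and $K$ asymmetries $\gamma\in[1/3,2/3]$ with the following properties, where $(C_+,C_-)=(\gamma,1-\gamma)$.*

1. *For each asymmetry, the hinge cost has a minimizer with $\|w\|\le3$ and $b=0$.*
2. *Suppose that a sequence of vector operations starts from the atoms and produces, for each asymmetry, a slope whose hinge cost with some intercept is within $\epsilon=c/K^2$ of the minimum. Then the sequence has length at least $cK^5/\log K$.*

On this distribution, one linear classifier costs $O(\epsilon^{-2})$ vector operations, and all $K$ of them cost $\Omega(\epsilon^{-5/2}/\log(1/\epsilon))$. Warm starts and path following can therefore save at most a logarithmic factor over retraining. By Proposition 4, our score reaches the same hinge costs, within $\epsilon$, with $O(\epsilon^{-2}\log^4(1/\epsilon))$ vector operations.

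The bound allows the coefficients to be chosen by unlimited computation. It does not apply to algorithms that work on individual coordinates, such as fast matrix multiplication.

## 6 Conclusion

We have shown that one pass over the data, at a logarithmic overhead over stochastic gradient descent, gives a score that dominates all linear scores to second order. The statistical error is optimal up to logarithms, the order cannot be lowered under a lattice assumption, and the same speed is impossible for a path of linear classifiers built by vector operations. Our score is randomized and our constants are large. It remains open whether the final state of such an algorithm has the same guarantee on its own, and we have not evaluated the method empirically.

## References

F. R. Bach, D. Heckerman, and E. Horvitz. On the path to an ideal ROC curve: considering cost asymmetry in learning classifiers. Technical Report MSR-TR-2004-124, 2004.

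J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. In *STOC*, 2021.

I. Diakonikolas, D. M. Kane, and L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. In *ICML*, 2023.

G. Farina and J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592, 2026.

P. C. Fishburn. Continua of stochastic dominance relations for bounded probability distributions. *J. Math. Econ.*, 3, 1976.

B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.*, 3, 2012.

J. Giesen, J. Müller, S. Laue, and S. Swiercy. Approximating concavely parameterized optimization problems. In *NIPS*, 2012.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

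P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. In *ITCS*, 2022.

N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali. Kantorovich duality for general transport costs and applications. *J. Funct. Anal.*, 273, 2017.

T. Hastie, S. Rosset, R. Tibshirani, and J. Zhu. The entire regularization path for the support vector machine. *JMLR*, 5, 2004.

U. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

L. Hu, I. Livni Navon, O. Reingold, and C. Yang. Omnipredictors for constrained optimization. In *ICML*, 2023.

L. Hu, K. Tian, and C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577, 2026.

W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. In *COLT*, 2015.

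J. Langford and B. Zadrozny. Estimating class membership probabilities using classifier learners. In *AISTATS*, 2005.

J. Liu, H. Luo, and L. J. Ratliff. Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023, 2026.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 30, 2007.

H. Luo, S. Senapati, and V. Sharan. Improved bounds for swap multicalibration and swap omniprediction. arXiv:2505.20885, 2025.

E. Ndiaye, T. Le, O. Fercoq, J. Salmon, and I. Takeuchi. Safe grid search with optimal complexity. In *ICML*, 2019.

M. Norton and S. Uryasev. Maximization of AUC and buffered AUC in binary classification. *Math. Program.*, 174, 2019.

A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symp. Mathematical Theory of Automata*, 1962.

P. Okoroafor, R. Kleinberg, and M. P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.

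I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

M. D. Reid and R. C. Williamson. Composite binary losses. *JMLR*, 11, 2010.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2, 2000.

S. Shalev-Shwartz, Y. Singer, N. Srebro, and A. Cotter. Pegasos: primal estimated sub-gradient solver for SVM. *Math. Program.*, 127, 2011.

S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. In *COLT*, 2023.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

J. Wang, X. Shen, and Y. Liu. Probability estimation for large-margin classifiers. *Biometrika*, 95, 2008.

## A Proof of the balance property

### A.1 The potential

Let $\Psi(A)=\cosh\|A\|$. Its gradient and its Hessian both have norm at most $\Psi(A)$. For $\|\xi\|\le1$ and $t\geq 0$ we have $\Psi(A+t\xi)\le e^t\Psi(A)$. Since $\int_0^1(1-t)e^tdt\le1$, Taylor's formula gives
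$$\Psi(A+\xi)\le\Psi(A)(1+\|\xi\|^2)+\nabla\Psi(A)^\top\xi.\tag{4}$$

Let $\eta\le1/2$ and $\|\xi\|^2\le a\le1$, and put $\chi=\eta\nabla\Psi(\eta A)^\top\xi/\Psi(\eta A)$. Then $|\chi|\le1/2$, so $1+\chi+\eta^2a\le(1+\chi)e^{2\eta^2a}$. Applying Eq. (4) to $\eta A$ and $\eta\xi$, and summing over $\eta$, we obtain
$$\Phi(A+\xi,Q+a)\le\Phi(A,Q)+\nabla_A\Phi(A,Q)^\top\xi.\tag{5}$$

We also have the implication
$$\Phi(A,Q)\le\tfrac12e^\ell\ \text{ and }\ Q\le n\quad\Longrightarrow\quad\|A\|\le4\sqrt{\ell Q}+2\ell.\tag{6}$$
Indeed, the hypothesis gives $\|A\|\le\ell/\eta+2\eta Q$ for each $\eta$ in the sum. If $Q\le4\ell$, take $\eta=1/2$. Otherwise $2^{-J}\le\sqrt{\ell/Q}<1/2$, and we take $\eta$ with $\eta\le\sqrt{\ell/Q}<2\eta$.

### A.2 Proof of Proposition 1

**Sequential setting** By Eq. (5), an update increases $\sum_c\Phi(A_c,Q_c)$ by at most $\rho f_x(s)$. This is nonpositive in each of the three cases of the algorithm, for either label. The sum therefore never exceeds its initial value $J|\mathcal G|\le\frac12e^\ell$. By Eq. (6), the final state satisfies
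$$\|A_c\|\le4\sqrt{\ell Q_c}+2\ell\qquad\text{for all }c.\tag{7}$$

**Test setting** Let $\bar A_c$ and $\bar Q_c$ be the sums of the conditional expectations, given the past, of the increments of $A_c$ and $Q_c$. The increments of the martingale $A_c-\bar A_c$ have norm at most $2$. Their conditional mean squares are at most the increments of $\bar Q_c$. By Eq. (4), $\Phi(A_c-\bar A_c,\bar Q_c)$ is a supermartingale that starts at $J$. Since $e^a\le1+2a$ on $[0,1]$, the process $\exp(Q_c-2\bar Q_c)$ is a supermartingale that starts at $1$.

By Markov's inequality and a union bound, with probability at least $1-\delta$ the final values satisfy $\Phi(A_c-\bar A_c,\bar Q_c)\le\frac12e^\ell$ and $Q_c\le2\bar Q_c+\ell$ for all $c$. Eqs. (6) and (7) then give
$$\|\bar A_c\|\le10\sqrt{\ell\bar Q_c}+8\ell.\tag{8}$$

**Rounding** In the sequential setting, put $\bar A_c=A_c$ and $\bar Q_c=Q_c$, so that Eq. (8) holds there too. In both settings,
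$$\bar A_c=nE\{\Lambda_c(s)\rho\tilde x\},\qquad\bar Q_c=nE\{\Lambda_c(s)^2\rho^2\}.$$
Hats are affine between grid points, so $\Lambda_c(s)$ is the mean of $\Lambda_c(S)$ over the rounding. Moreover $|r-\rho|\le1/n$, because $2^{-J}\le1/n$ and $\sigma(-L)\le1/n$. By the triangle and Jensen inequalities,
$$\|E\{\Lambda_c(S)r\tilde x\}\|\le\frac{\|\bar A_c\|+1}n,\qquad\sqrt{\bar Q_c/n}\le\big(E\{\Lambda_c(S)^2r^2\}\big)^{1/2}+\frac1n.$$
Eq. (3) follows from Eq. (8), since $(\kappa+8\ell+1)/n\le\kappa^2$. ∎

## B Proof of the dominance results

We write $\varepsilon$ for $\varepsilon_n$.

### B.1 Weighted residuals

Call two functions $g_\pm:\mathcal G\to[0,G]$ *admissible* if $g_-$ is nondecreasing, $g_+$ is nonincreasing, and $g_-(s)=e^sg_+(s)$. The gradient magnitudes of a convex loss at its optimal predictions have this form; compare the characterization of convex composite losses by Reid and Williamson (2010). The main point is that admissible weights vary slowly, however sharp the loss.

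**Lemma 1** *Let $g_\pm$ be admissible and $g=g_y(S)$. If $k:\mathcal G\to[-B,B]$ is monotone and $\|w\|\le B$, then*
$$E\{yg\,(w^\top x-k(S))\}\le\frac{B\varepsilon}2\sqrt{Eg^2}+\frac{B\varepsilon^2G}8.$$

*Proof.* Let $\omega=g_++g_-$. Then $g_-=\omega\sigma$ and $g_+=\omega(1-\sigma)$, so $yg=\omega(S)r$. For $s<s'$, admissibility gives
$$g_-(s)\le g_-(s')\le e^{s'-s}g_-(s),\qquad e^{s-s'}g_+(s)\le g_+(s')\le g_+(s).$$
Hence, for all $s$ and $s'$,
$$\omega(s')\le e^{|s'-s|}\omega(s).\tag{9}$$

Put $h(s)=\sqrt2\,\omega(s)(w,-k(s))$. By Eqs. (2) and (3), the left side of the lemma equals
$$\sum_c\hat h_c^\top E\{\Lambda_c(S)r\tilde x\}\le\sum_c\|\hat h_c\|\Big(\kappa\big(E\{\Lambda_c(S)^2r^2\}\big)^{1/2}+\kappa^2\Big).\tag{10}$$

For $j\ge1$, Eq. (9) gives $|\omega(c\pm2^{-j})-\omega(c)|\le2^{1-j}\omega(c)$. Therefore $\|\hat h_c\|\le\omega(c)m_c$, where $m_c=2B$ at level $0$, and at level $j\geq1$
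$$m_c=4B2^{-j}+|k(c+2^{-j})-k(c-2^{-j})|.$$
Let $W_c=E\{g^21_{\Lambda_c(S)>0}\}$. By Eq. (9), $\omega(c)\le e\,\omega(S)$ whenever $\Lambda_c(S)>0$. The right side of Eq. (10) is thus at most
$$e\kappa\sum_cm_c\sqrt{W_c}+2G\kappa^2\sum_cm_c.$$

Level $j\ge1$ has $L2^j$ hats, with disjoint open supports, and $k$ has total variation at most $2B$. Within this level,
$$\sum W_c\le Eg^2,\qquad\Big(\sum m_c^2\Big)^{1/2}\le4B\sqrt L\,2^{-j/2}+2B,\qquad\sum m_c\le(4L+2)B.$$
Level $0$ has $2L+1$ hats, with $\sum W_c\le2Eg^2$ and $\sum m_c=(4L+2)B$. Applying the Cauchy–Schwarz inequality at each level, we get
$$\sum_cm_c\sqrt{W_c}\le(15\sqrt L+2J)B\sqrt{Eg^2}\le17JB\sqrt{Eg^2},\qquad\sum_cm_c\le12J^2B.$$
The total is at most $50J\kappa B\sqrt{Eg^2}+24J^2\kappa^2BG$, and $\varepsilon=100J\kappa$. ∎

### B.2 Proof of Theorem 1

Let $B=\|w\|$ and $Z=w^\top x\in[-B,B]$. Let $\mathcal K$ be the compact convex set of triples $(k,z_+,z_-)$ of functions from $\mathcal G$ to $[-B,B]$, with $k$ nondecreasing. For such a triple, put $Z'=z_y(S)$. We seek a triple at which all of the following continuous convex functions are nonpositive:
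$$F_0=\tfrac12\big(E(k(S)-Z')^2-B^2\varepsilon^2\big),$$
$$F_{a,t}=E\Big\{1_{y=a}\big[(a(t-Z'))_+-(a(t-Z))_+\big]\Big\},\qquad a=\pm1,\quad t\in[-B,B].$$
This gives Eq. (1) with $\nu=1$ for all real $t$, since both variables lie in $[-B,B]$.

**Reduction to one loss** It suffices to prove the following claim: for every finite nonnegative combination $F$ of the $F_{a,t}$, some triple satisfies $F+F_0\le0$.

Indeed, suppose that the system has no solution. By compactness, some finite subsystem containing $F_0$ has none. By the minimax theorem, a convex combination of its functions is strictly positive on $\mathcal K$. After a small perturbation, the weight of $F_0$ is positive. Dividing by this weight contradicts the claim.

**Construction of the triple** We have $F=E\phi_y(Z')-E\phi_y(Z)$ for a nonnegative convex loss with $\phi_-(-B)=\phi_+(B)=0$. Consider the proximal maps
$$\pi_\pm(z)=\arg\min_{z'\in\mathbb R}\big\{\phi_\pm(z')+\tfrac12(z'-z)^2\big\}.$$
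Both $\pi_\pm(z)$ and $z-\pi_\pm(z)$ are continuous and nondecreasing, and $z-\pi_\pm(z)$ is a subgradient of $\phi_\pm$ at $\pi_\pm(z)$. Thus $d_-(z)=z-\pi_-(z)$ is nonnegative and nondecreasing, while $d_+(z)=\pi_+(z)-z$ is nonnegative and nonincreasing. Minimizers are fixed points, so $d_-(-B)=d_+(B)=0$. It follows that $\pi_\pm$ map $[-B,B]$ into itself, and that $d_\pm\le2B$ there.

For each $s$, the continuous function $d_--e^sd_+$ is nonpositive at $-B$ and nonnegative at $B$. Let $k(s)$ be its smallest zero in $[-B,B]$. The function is nonincreasing in $s$, so $k$ is nondecreasing. The weights $g_\pm(s)=d_\pm(k(s))$ are therefore admissible, with $G=2B$. Set $z_\pm(s)=\pi_\pm(k(s))$.

**Proof of the claim** We have $Z'=k(S)+yg$, and $-yg$ is a subgradient of $\phi_y$ at $Z'$. Hence
$$\phi_y(Z')-\phi_y(Z)\le yg(Z-Z')=yg(Z-k(S))-g^2.$$
By Lemma 1,
$$F\le\frac{B\varepsilon}2\sqrt{Eg^2}+\frac{B^2\varepsilon^2}4-Eg^2\le\frac38B^2\varepsilon^2-\frac12Eg^2\le-F_0.\qquad∎$$

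### B.3 Proof of Proposition 2

We use the standard representations
$$T_-^\alpha(Z)=\min_t\{t+E_-(Z-t)_+/\alpha\}=\max\{E_-(hZ):0\le h\le1/\alpha,\ E_-h=1\}.$$
The first shows that $T_-^\alpha$ does not increase under second-order dominance. The second shows that it is $(\alpha p_-)^{-1/2}$-Lipschitz for the $L^2$ norm. Symmetric statements hold for $T_+^\beta$.

Let $U=k(S)\in[-B,B]$ be the rescaled score constructed in Appendix B.2. The hypothesis implies
$$0<T_+^\beta(U)-T_-^\alpha(U)=\int_{-B}^B\Big(1-\min\Big\{1,\frac{P_-(U>t)}\alpha\Big\}-\min\Big\{1,\frac{P_+(U\le t)}\beta\Big\}\Big)dt.$$
The integrand is positive for some $t$. The event $\{U>t\}$ is a threshold of $S$, and it gives the required point. ∎

### B.4 Proof of Proposition 3

Let $a_-\le\bar a_-$ be the left and right derivatives of $\phi_-$. Let $a_+\le\bar a_+$ be the magnitudes of the right and left derivatives of $\phi_+$. At the endpoints, put $a_-(-B)=a_+(B)=0$ and $\bar a_-(B)=\bar a_+(-B)=\infty$.

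Optimality of $k(s)$ gives $a_-\le e^s\bar a_+$ and $e^sa_+\le\bar a_-$ at that point. Define
$$g_-(s)=\max\{a_-(k(s)),\,e^sa_+(k(s))\},\qquad g_+(s)=e^{-s}g_-(s).$$
Then $a_\pm\le g_\pm(s)\le\bar a_\pm$ at $k(s)$, so $-yg$ is a subgradient of $\phi_y$ at $k(S)$, relative to $[-B,B]$. We also have $g_\pm\le C_\pm$, since $g_\pm=a_\pm$ at the endpoint where $\bar a_\pm$ is infinite.

The weights are admissible. Between two values of $s$ with the same $k(s)$, this follows from the formula. Otherwise it follows from the monotonicity of subgradients. Finally,
$$\phi_y(k(S))-\phi_y(w^\top x+b)\le yg\big(w^\top x-(k(S)-b)\big).$$
We apply Lemma 1 with $2B$ in place of $B$, and use $Eg^2\le p_+C_+^2+p_-C_-^2$. ∎

### B.5 Proof of Proposition 4

Truncating $b$ to $|b|\le1+\|w\|$ does not increase $H=H(w,b)$, so we assume this bound. Put $B=2(1+\|w\|)$ and $\zeta=B\varepsilon\sqrt G$. The weights
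$$g_-(s)=\min\{C_-,C_+e^s\},\qquad g_+(s)=\min\{C_-e^{-s},C_+\}$$
are admissible. We have $g\le C_y$, with equality when $f\ne y$. Hence
$$H\ge E\{g(1-y(w^\top x+b))\},\qquad 2R(f)=E\{g(1-yf)\}.$$

Let $M=Eg$, so that $Eg^2\le GM$, and let $D=\frac12\zeta\sqrt M+\frac1{16}\zeta^2$. Lemma 1, applied with $k=-b$ and then with $k=f-b$, gives
$$M\le H+D,\qquad2R(f)\le H+D.\tag{11}$$
The first inequality implies $\sqrt M\le\sqrt H+\zeta$. The second then implies $2R(f)\le(\sqrt H+\zeta)^2$.

For another threshold classifier $f'$, we have $2R(f')\ge E\{g(1-yf')\}$. Define $\zeta$ and $D$ with $B=2$. Lemma 1 with $w=0$ and range $[-1,1]$ bounds both $E\{ygf'\}$ and $-E\{ygf\}$ by $D/2$. Thus Eq. (11) holds with $2R(f')$ in place of $H$, and we conclude in the same way. ∎

## C Proof of the lower bounds

Notation in this appendix is local to each proof.

### C.1 Orders below two. Proof of Theorem 2

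Since dominance weakens as $\nu$ grows, we may assume $0<\nu<1$.

**Slightly nonconvex tests** Let $\phi\in C^2[-1,1]$ satisfy $\phi'\ge1/2$ and $|\phi''|\le(1-\nu)/4$. The Beta integral gives $(z-u)_+=c_\nu\int_u^1(z-t)_+^\nu(t-u)^{-\nu}dt$ for $u,z\in[-1,1]$, with $c_\nu>0$. Inserting this in Taylor's formula, we find $\phi(z)-\phi(-1)=c_\nu\int_{-1}^1(z-t)_+^\nu\, m(t)\,dt$, where
$$m(t)=\phi'(-1)(t+1)^{-\nu}+\int_{-1}^t(t-u)^{-\nu}\phi''(u)\,du\ge(t+1)^{-\nu}\Big(\frac12-\frac{t+1}4\Big)\ge0.$$
By symmetry, $\phi(1)-\phi(z)$ is a nonnegative mixture of the functions $(t-z)_+^\nu$ with $t\in[-1,1]$.

Let a bar denote truncation to $[-1,1]$, which increases none of these test functions. If $Z\in[-1,1]$ and $Z'$ dominates $Z$ to order $1+\nu$, we conclude that
$$E\{y\phi(\bar Z')\}\ge E\{y\phi(Z)\}.\tag{12}$$

**The reduction** We use the continuous learning with errors problem of Bruna et al. (2021), with frequency $2\sqrt d$ and noise width $\beta=(\log2/\pi)^{1/2}$. Their hardness theorem covers these parameters. One observes pairs $(\xi,\zeta)$ with $\xi\sim N(0,I_d)$, and must distinguish two cases. In the null case, $\zeta$ is uniform on $[0,1)$ and independent of $\xi$. In the planted case,
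$$\zeta=(2\sqrt d\,w^\top\xi+\beta \xi_0)/\sqrt{2\pi}\pmod 1,$$
where $w$ is a hidden uniformly random unit vector and $\xi_0\sim N(0,1)$ is independent noise.

We turn the samples into examples with periodic labels, a device used for agnostic learning by Tiegel (2023) and Diakonikolas et al. (2023). Draw $y=\pm1$ with mean $\cos(2\pi\zeta)$. Set $x=\xi/(2\sqrt d)$ if $\|\xi\|\le2\sqrt d$, and $x=0$ otherwise. In the null case, every classifier has zero correlation with $y$.

In the planted case, $E\{y\mid\xi\}=\frac12\cos(\sqrt{8\pi d}\,w^\top\xi)$. Put
$$Z=w^\top x,\qquad\omega=\sqrt{32\pi}\,d,\qquad\chi=\frac{1-\nu}{4\omega^2},\qquad\phi(z)=z+\chi\cos(\omega z).$$
This $\phi$ meets the conditions above, and both $|\phi|$ and $\phi'$ are at most $2$ on $[-1,1]$. By symmetry, $E\{yZ\}=0$. The event $\|\xi\|>2\sqrt d$ has probability $o(1)$, so $E\{y\cos(\omega Z)\}\ge1/4-o(1)$. Hence $E\{y\phi(Z)\}\ge\chi/5$ for large $d$.

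Run the supposed algorithm with $\epsilon=\chi/20$, which is inverse polynomial in $d$. When it succeeds, Eq. (12) gives $E\{y\phi(\bar k(S))\}\ge\chi/10$. The function $\frac12\phi\circ\bar k$ is nondecreasing with values in $[-1,1]$, so it is an average of threshold classifiers. One of them has correlation at least $\chi/20$ with $y$. The correlations of all thresholds can be estimated uniformly to within $\chi/50$, with probability $0.99$, from $O(\chi^{-2})$ fresh examples. This distinguishes the two cases in polynomial time. ∎

### C.2 Paths of linear classifiers. Proof of Theorem 3

Let $N=K^4$ and $M\in\{-1,1\}^{N\times K}$. We build a distribution whose optimal slope at asymmetry $\gamma_j=(K+j)/(3K)$ contains a multiple of the $j$-th column of $M$. We then show that most matrices $M$ cannot be approximated with few vector operations.

**A parametric problem** Define $a_i\in\mathbb R^K$ by $a_{il}=(M_{il}-M_{i,l-1})/(2K)$, with $M_{i0}=0$. For $\theta=(t,u,v)\in\mathbb R\times\mathbb R^K\times\mathbb R^N$, let
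$$F_\gamma(\theta)=3\gamma(1-t)_++3(1-\gamma)(t)_++\frac1K\sum_{l=1}^K\Big(2\,\mathrm{dist}\big(u_l,[0,\tfrac1K]\big)+\big|u_l-t+\tfrac{l-1}K\big|\Big)+\frac1N\sum_{i=1}^N|v_i-a_i^\top u|.$$

Let $I_l=[\frac{l-1}K,\frac lK]$, and let $\rho_l(t)$ be the projection of $t-\frac{l-1}K$ on $[0,\frac1K]$. The $l$-th term of the first sum is at least $\mathrm{dist}(t,I_l)+|u_l-\rho_l(t)|$. This is an equality when $u_l\in[0,\frac1K]$, and follows in general by projecting $u_l$ and using the triangle inequality twice.

The function
$$P(t)=3\gamma_j(1-t)_++3(1-\gamma_j)(t)_++\frac1K\sum_l\mathrm{dist}(t,I_l)$$
is convex. Its slope is $(2l-2j-1)/K$ on $I_l$, and at least $1$ for $t>1$. Hence $P(t)\ge P(j/K)+|t-j/K|/K$.

We also have $\|\rho(t)-\rho(j/K)\|_1\le|t-j/K|$, as well as $|a_{il}|\le1/K$ and $a_i^\top\rho(j/K)=M_{ij}/(2K^2)$. Therefore
$$F_{\gamma_j}(\theta)-P(j/K)\ge\frac{\|u-\rho(j/K)\|_1}K+\frac1N\sum_i|v_i-a_i^\top u|\ge\frac1N\sum_i\Big|v_i-\frac{M_{ij}}{2K^2}\Big|.\tag{13}$$
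The left side vanishes at $t=j/K$, $u=\rho(j/K)$, $v_i=M_{ij}/(2K^2)$. This point is thus a minimizer, and its norm is at most $3/2$.

**Realization as a hinge cost** We have $F_\gamma=\gamma F_1+(1-\gamma)F_0$. Each of $F_0$ and $F_1$ is a sum of $O(N)$ terms $\mu(\alpha+\beta^\top\theta)_+$. After dividing the affine forms by $3$, we have $|\alpha|\le1/3$ and $\|\beta\|\le\sqrt2/3$, and the weights $\mu$ of each function sum to $33$. We place the following atoms in the unit ball.

- For each term of $F_1$, a positive atom of mass $\mu$ at $(\frac{1-\alpha}2,-\beta)$.
- For each term of $F_0$, a negative atom of mass $\mu$ at $(-\frac{1-\alpha}2,\beta)$.
- At $(\frac12,0)$, positive mass $600$ and negative mass $150$. At $(-\frac12,0)$, the reverse.

Write $w=(w_0,\theta)$. When $(w_0,b)=(2,0)$, the first two groups have hinge cost exactly $F_\gamma(\theta)$.

In general, let $\Delta=|b+w_0/2-1|+|b-w_0/2+1|$. Resetting $(w_0,b)$ to $(2,0)$ lowers the cost of the third group by at least $50\Delta$ when $\gamma\in[1/3,2/3]$. It moves every other score by at most $\frac76\Delta$, so it raises the remaining cost by at most $39\Delta$.

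We normalize by the total mass $1566$. The hinge cost at $\gamma_j$ then has a minimizer with $\|w\|\le3$ and $b=0$. The excess hinge cost of any $(w,b)$ is at least $1/1566$ times the left side of Eq. (13). If this excess is at most $1/(13000K^2)$, then $\mathrm{sign}(v_i)=M_{ij}$ for at least three quarters of the indices $i$.

**Counting** Suppose that, for every $M$, some sequence of $m$ linear combinations produces such slopes for all $j$. We may assume $1\le m\le NK/2$. Project all vectors on the coordinates $v$. Each atom becomes zero or $\pm\frac13$ times a basis vector, whatever $M$ is.

There are at most $(2N+1+m)^{2m+K}$ ways to choose the operands and the $K$ outputs. For each choice, the $NK$ output coordinates are polynomials of degree at most $m$ in the $2m$ coefficients. By Warren's theorem, in the form given by Goldberg and Jerrum (1995), $p$ real polynomials of degree at most $D$ in $q\le p$ variables take at most $(8eDp/q)^q$ sign patterns, zeros included. Each choice thus gives at most $(4eNK)^{2m}$ patterns.

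By Hoeffding's inequality, a fixed pattern agrees in three quarters of its entries with at most a fraction $e^{-NK/8}$ of the matrices $M$. Consequently,
$$(2m+K)\log(2N+1+m)+2m\log(4eNK)\ge NK/8.$$
Since $N=K^4$, this forces $m\ge cK^5/\log K$ for large $K$. Some matrix $M$ therefore requires this many operations. ∎
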